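# A short proof of the global error bound for piecewise convex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** G. Li proved that a piecewise convex polynomial $f$ of degree $d$ on $\mathbb R^n$, with $S=\{x:f(x)\le 0\}$ nonempty, has a global error bound with Hölder exponent $1/((d-1)^n+1)$ if and only if $f(x)\to+\infty$ whenever $\operatorname{dist}(x,S)\to+\infty$. We give a short, self-contained proof, based on Lagrange interpolation and induction over the faces of a polyhedron. The proof yields the stronger exponent $1/d$, and needs each polynomial to be convex only on its own piece.

**Keywords** Error bound · Piecewise convex polynomial · Polyhedron · Lagrange interpolation

**Mathematics Subject Classification** 90C31 · 90C25

## 1 Introduction

Consider a function $f:\mathbb R^n\to\mathbb R$ for which $S:=\{x:f(x)\le0\}$ is nonempty. A *global error bound with exponent* $\delta>0$ is an estimate

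$$\operatorname{dist}(x,S)\le\tau\big([f(x)]_++[f(x)]_+^{\delta}\big)\quad\text{for all }x\in\mathbb R^n, \tag{1.1}$$

where $\tau>0$ is a constant and $[s]_+=\max\{s,0\}$. It guarantees that a point which nearly satisfies the inequality $f\le 0$ is close to an exact solution.

Hoffman [3] obtained (1.1) with $\delta=1$ for maxima of finitely many affine functions. Robinson [9] did so for convex $f$ that take a negative value and have $S$ bounded. W. Li [7] obtained $\delta=1/2$ for convex piecewise quadratic functions. For a convex polynomial of degree $d$, G. Li [5] obtained $\delta=1/\kappa(n,d)$, where $\kappa(n,d):=(d-1)^n+1$. He then showed [6, Theorem 3.2] that a piecewise convex polynomial of degree $d$ satisfies (1.1) with this exponent exactly when

$$\operatorname{dist}(x,S)\to+\infty\ \Longrightarrow\ f(x)\to+\infty. \tag{1.2}$$

Convex polynomials under polyhedral constraints were also studied by Yang [11], and systems of them by Ngai [8]. The exponent $1/d$ near an isolated minimizer goes back to Yang; see the formulation in [12, Proposition 2.3]. Recently, Yi, Li and Pong [12] proved local error bounds with exponent $d^{-\min\{m,n\}}$ for systems of $m$ convex polynomials, in a framework that also admits polyhedral constraints. Thus the value $1/d$ is already known as a local exponent for one polynomial that is convex on all of $\mathbb R^n$.

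The aim of this paper is a simpler proof of [6, Theorem 3.2]. The only earlier proof of the full theorem known to us is the original one. On each piece, it distinguishes whether or not the Slater condition holds. The first case needs a long induction involving normal cones, duality and the asymptotic behaviour of convex polynomials. The second combines the Hölder bound of [5] with Lagrange multipliers and Hoffman's bound. The pieces are then joined using the attainment theorem of Belousov and Klatte [1].

We keep the plan of treating one piece first, but use none of these tools and make no distinction based on the Slater condition. The main observation is that the inequality $\operatorname{dist}^d\le \text{const}\cdot[g]_+$, for a convex polynomial $g$, passes from the boundary of a polytope to its interior. Indeed, shrink a segment leaving the solution set by a factor $t$. The distance at its far end is multiplied by at most $t$, while the value of $g$ is multiplied by at least a constant times $t^d$. This leads to (1.1) with $\delta=1/d$ under condition (1.2).

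Section 2 contains the notation and two elementary lemmas. Section 3 proves the error bound, first on one polyhedron and then for piecewise convex polynomials. Section 4 closes with some remarks.

## 2 Preliminaries

Throughout, $n,d\ge1$ are integers and $\|\cdot\|$ is the Euclidean norm. We write $[f\le\lambda]:=\{x:f(x)\le\lambda\}$ and

$$\varphi(s):=[s]_++[s]_+^{1/d}.$$

The function $\varphi$ is continuous and nondecreasing. A *polyhedron* is a nonempty set defined by finitely many non-strict linear inequalities, and a *polytope* is a bounded polyhedron.

**Definition 2.1** A function $f:\mathbb R^n\to\mathbb R$ is a *piecewise convex polynomial of degree at most $d$* if $\mathbb R^n$ is a union of polyhedra $P_1,\dots,P_k$ such that, on each $P_j$, $f$ agrees with a polynomial of degree at most $d$ that is convex on $P_j$.

Such a function is continuous, but it need not be convex. The proofs in [6] take the polynomials to be convex on all of $\mathbb R^n$, which is a special case.

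We use two textbook facts about convex sets (see [10, Sects. 8, 18 and 19]).

* **(F1)** An unbounded closed convex set contains a ray. If a closed convex set $C$ contains a ray with direction $v$, then $C+tv\subseteq C$ for all $t\ge0$.
* **(F2)** The relative boundary of a polyhedron $F$ is the union of its finitely many facets, which are polyhedra of smaller dimension. Hence, if a line meets $F$ in more than one point, every endpoint of the intersection lies in a facet.

The first lemma is a crude form of Chebyshev's classical bound on the growth of a polynomial outside an interval. Interpolation along segments is also applied to convex polynomials in [4, Lemma 2.3], to study their growth at infinity.

**Lemma 2.1** *Let $C_d:=(d+1)d^d$. If $p$ is a real polynomial in one variable of degree at most $d$ and $0<t\le1$, then*

$$t^d|p(1)|\le C_d\max_{0\le s\le t}|p(s)|.$$

*Proof* Lagrange interpolation at the nodes $s_i=it/d$, $i=0,\dots,d$, gives

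$$p(1)=\sum_{i=0}^d p(s_i)\prod_{j\ne i}\frac{1-s_j}{s_i-s_j}.$$

Each of the $d$ factors in each product has absolute value at most $d/t$. □

The second lemma is well known for polynomials that are convex on $\mathbb R^n$; see [1, Lemma 1] or [4, Lemma 2.1].

**Lemma 2.2** *Let $g$ be a polynomial that is convex on a polyhedron $P$ and bounded above on a ray $\{a+tv:t\ge0\}\subseteq P$. Then there is $c\ge0$ such that*

$$g(x+tv)=g(x)-ct\quad\text{for all }x\in P,\ t\ge0.$$

*Proof* Let $x,y\in P$ and $s>t>0$. By (F1), $y+sv\in P$. Apply convexity to the combination $(1-\frac ts)x+\frac ts(y+sv)$ and let $s\to\infty$. This gives

$$g(x+tv)\le g(x)+t\limsup_{s\to\infty}\frac{g(y+sv)}{s}. \tag{2.1}$$

With $y=a$, we see that the polynomial $t\mapsto g(x+tv)$ is bounded above on $[0,\infty)$. It is also convex there. If its degree were at least two, convexity would force a positive leading coefficient, contradicting the upper bound. So $g(x+tv)=g(x)-c(x)t$ with $c(x)\ge0$. Now (2.1) says that $c(x)\ge c(y)$ for all $x,y\in P$, so $c$ is constant. □

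## 3 Global error bound results

### 3.1 Error bound for a convex polynomial on a polyhedron

In this subsection, $P$ is a polyhedron and $g$ is a polynomial of degree at most $d$ that is convex on $P$. Put

$$T:=P\cap[g\le0],\qquad \rho(x):=\begin{cases}\operatorname{dist}(x,T)&\text{if }T\ne\emptyset,\\ 1&\text{if }T=\emptyset.\end{cases}$$

In both cases $\rho$ is nonnegative, convex and $1$-Lipschitz, and it vanishes on $T$. Allowing $T=\emptyset$ will spare us an attainment theorem later.

We start with polytopes.

**Proposition 3.1** *For every polytope $F\subseteq P$ there is $A>0$ such that*

$$\rho(x)^d\le A\,[g(x)]_+\quad\text{for all }x\in F.$$

*Proof* We use induction on $\dim F$. If $F\subseteq T$, there is nothing to prove. If $F\cap T=\emptyset$, then $g>0$ on the compact set $F$, so $\rho^d/g$ is bounded there. These two cases cover $\dim F=0$.

In the remaining case, let $A$ be a constant that works for all facets of $F$. Take $x\in F\setminus T$, and let $y$ be the point of $F\cap T$ nearest to $x$. Then $g>0$ on $(y,x]$, so $g(y)=0$. By convexity,

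$$0\le g\le g(x)\quad\text{on }[y,x].$$

Let $w$ be the last point of $F$ on the ray from $y$ through $x$. Then $x=(1-t)y+tw$ with $0<t\le1$, and $w$ lies in a facet by (F2). Since $\rho$ is convex and $\rho(y)=0$, we have $\rho(x)\le t\rho(w)$. Therefore

$$\rho(x)^d\le t^d\rho(w)^d\le A\,t^d|g(w)|\le A\,C_d\,g(x),$$

where the last step is Lemma 2.1 for $p(s)=g(y+s(w-y))$. □

Next we remove the boundedness assumption, using familiar devices. The rescaling in Case 1 below is Robinson's [9]. The alternative $c>0$ or $c=0$ in Case 2 also appears in [6, Proposition 3.1], and sliding a point to the boundary is in the spirit of Frank and Wolfe [2].

**Theorem 3.1** *Let $g$ be a polynomial of degree at most $d$ that is convex on a polyhedron $P$, and let $\rho$ be as above. Then there is $\tau>0$ such that*

$$\rho(x)\le\tau\,\varphi(g(x))\quad\text{for all }x\in P. \tag{3.1}$$

*Proof* The closed orthants cut $P$ into finitely many polyhedra that contain no line. So it suffices to prove (3.1) on each polyhedron $F\subseteq P$ that contains no line, with $\tau$ depending on $F$. We use induction on $\dim F$. Fix $a\in F$ and put

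$$K:=\{x\in F:\ g(x)\le[g(a)]_++1\}.$$

*Case 1: $K$ is bounded.* This includes $\dim F=0$. Proposition 3.1, applied to the intersection of $F$ with a large cube, gives (3.1) on $K$. If $x\in F\setminus K$, then $g(x)>1$, and convexity shows that $a+(x-a)/g(x)\in K$. Hence $\|x-a\|\le g(x)\operatorname{diam}K$, and

$$\rho(x)\le\rho(a)+\|x-a\|\le\big(\rho(a)+\operatorname{diam}K\big)\,g(x).$$

*Case 2: $K$ is unbounded.* By (F1), $K$ contains a ray with unit direction $v$, and $F+tv\subseteq F$ and $P+tv\subseteq P$ for all $t\ge0$. Let $c\ge0$ be given by Lemma 2.2, and let $x\in F$.

If $c>0$, then $x+c^{-1}[g(x)]_+\,v\in T$, so $\rho(x)\le c^{-1}[g(x)]_+$.

If $c=0$, we move in the opposite direction. As $F$ contains no line, there is a largest $t\ge0$ with $y:=x-tv\in F$, and $y$ lies in a facet by (F2). Lemma 2.2 gives $g(x)=g(y)$ and $T+tv\subseteq T$. The inclusion yields $\rho(x)\le\rho(y)$, which also holds when $T=\emptyset$. With a constant $\tau$ that works for all facets of $F$, we obtain

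$$\rho(x)\le\rho(y)\le\tau\varphi(g(y))=\tau\varphi(g(x)).\qquad\square$$

### 3.2 Error bound for piecewise convex polynomials

We can now prove the main result. The equivalence of (1) and (3) is [6, Theorem 3.2].

**Theorem 3.2** *Let $f$ be a piecewise convex polynomial of degree at most $d$ on $\mathbb R^n$, and suppose that $S=[f\le0]$ is nonempty. The following are equivalent:*

1. *$\operatorname{dist}(x,S)\to+\infty$ implies $f(x)\to+\infty$.*
2. *The global error bound (1.1) holds with $\delta=1/d$.*
3. *The global error bound (1.1) holds with $\delta=1/\kappa(n,d)$.*

*Proof* [(1) ⇒ (2)] There are finitely many pieces, so it suffices to bound $\operatorname{dist}(x,S)$ by a multiple of $\varphi(f(x))$ on one piece $P$. Let $g$ be the polynomial that represents $f$ on $P$. If $P$ meets $S$, Theorem 3.1 gives the bound, because $\operatorname{dist}(x,S)\le\operatorname{dist}(x,P\cap S)$.

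Suppose that $P\cap S=\emptyset$. Choose $\lambda>0$ such that $T_\lambda:=P\cap[f\le\lambda]$ is nonempty. Theorem 3.1, applied to $g$ and to $g-\lambda$, gives $\tau_1,\tau_2>0$ such that, for all $x\in P$,

$$1\le\tau_1\varphi(f(x))\qquad\text{and}\qquad\operatorname{dist}(x,T_\lambda)\le\tau_2\varphi(f(x)-\lambda)\le\tau_2\varphi(f(x)).$$

By (1), the number $R:=\sup_{z\in T_\lambda}\operatorname{dist}(z,S)$ is finite. Thus, for all $x\in P$,

$$\operatorname{dist}(x,S)\le R+\operatorname{dist}(x,T_\lambda)\le(R\tau_1+\tau_2)\,\varphi(f(x)).$$

[(2) ⇒ (3)] Since $1\le d\le\kappa(n,d)$, we have $s^{1/d}\le s+s^{1/\kappa(n,d)}$ for all $s\ge0$.

[(3) ⇒ (1)] By (1.1), $\operatorname{dist}(\cdot,S)$ is bounded on every set $[f\le\lambda]$. □

The two sufficient conditions of [6, Corollary 3.5] carry over with the exponent $1/d$.

**Corollary 3.1** *Let $f$ be a piecewise convex polynomial of degree at most $d$ with $S=[f\le0]\ne\emptyset$. If $f$ is convex, or if $f(x)\to+\infty$ as $\|x\|\to\infty$, then (1.1) holds with $\delta=1/d$.*

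*Proof* Under the second hypothesis, (1.2) is immediate. Suppose that $f$ is convex. By Theorem 3.1, $f$ has a positive lower bound on each piece that misses $S$. Choose $r>0$ smaller than all these bounds. Theorem 3.1, applied to the other pieces, shows that $\operatorname{dist}(\cdot,S)\le M$ on $[f\le r]$ for some $M$.

Given $x$ with $f(x)>r$, let $y$ be its nearest point in $S$. Put $t=r/f(x)$ and $z=y+t(x-y)$. Then $f(z)\le r$, and $y$ is also the point of $S$ nearest to $z$. Hence $\operatorname{dist}(x,S)=\operatorname{dist}(z,S)/t\le Mf(x)/r$. So (1.2) holds, and Theorem 3.2 applies. □

**Example 3.1** Let $d\ge2$ and $f(x)=[x_1]_+^d$. This is a convex function and a piecewise convex polynomial, with pieces $\{x_1\le0\}$ and $\{x_1\ge0\}$. Here $\operatorname{dist}(x,S)=f(x)^{1/d}$. Letting $x_1\downarrow0$ shows that (1.1) fails for every $\delta>1/d$, so the exponent in Theorem 3.2(2) cannot be increased. For even $d$, both polynomials are convex on $\mathbb R^n$. For odd $d$, the polynomial $x_1^d$ is convex on its piece but not on $\mathbb R^n$.

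## 4 Conclusions and remarks

We have proved Li's characterization, with the exponent $1/d$, from Lagrange interpolation and the two facts (F1) and (F2). The polynomial structure enters only along lines: Lemma 2.1 supplies the exponent, and Lemma 2.2 handles the unbounded directions.

The constant $\tau$ comes partly from compactness, so the proof does not bound it in terms of the coefficients of $f$. Such a bound would be useful for complexity estimates based on (1.1).

## References

1. Belousov, E.G., Klatte, D.: A Frank–Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. **22**, 37–48 (2002)
2. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. **3**, 95–110 (1956)
3. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
4. Lee, J.H., Li, X., Pham, T.-S.: An extension of the Frank–Wolfe theorem. arXiv:2612.08692 (2026)
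5. Li, G.: On the asymptotically well behaved functions and global error bound for convex polynomials. SIAM J. Optim. **20**(4), 1923–1943 (2010)
6. Li, G.: Global error bounds for piecewise convex polynomials. Math. Program. Ser. A **137**, 37–64 (2013)
7. Li, W.: Error bounds for piecewise convex quadratic programs and applications. SIAM J. Control Optim. **33**(5), 1510–1529 (1995)
8. Ngai, H.V.: Global error bounds for systems of convex polynomials over polyhedral constraints. SIAM J. Optim. **25**(1), 521–539 (2015)
9. Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273 (1975)
10. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
11. Yang, W.H.: Error bounds for convex polynomials. SIAM J. Optim. **19**(4), 1633–1647 (2008)
12. Yi, M., Li, G., Pong, T.K.: Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997 (2026)
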